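# Model Checking Probabilistic Temporal-Epistemic Logic with Noisy Observations: Decidable Cases and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Meyden and Patra showed that, for agents with synchronous perfect recall in a finite partially observed Markov chain, one unbounded temporal operator over a subjective probability makes model checking undecidable. We study their logic $\mathbf{CTL^*KP}$ when observations are noisy, meaning that each of an agent's signals has positive probability in each state of the underlying chain. For every underlying chain, we show that state formulas nesting linear-time operators and the subjective probabilities of any number of agents, without path quantifiers or knowledge operators, can be model checked for all thresholds outside a set of measure zero. For the full logic there is a dichotomy. If from some time on all paths of the underlying chain lie in a single cyclic class, as in any ergodic chain, the same result holds. For every other chain, there are noisy observations for several agents that make model checking many-one equivalent to the $\omega$-th hyperjump, even on formulas insensitive to small changes of their thresholds. This is also the exact degree of the unrestricted problem. The decidability results fail if the assumption on observations is dropped or all thresholds must be handled.

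## 1 Introduction

*Model checking* determines whether a finite description of a system meets a logical specification. When the system contains agents with incomplete information, many specifications concern the evolution of their degrees of belief. We may require that an eavesdropper never becomes confident of a secret, that a monitor eventually becomes confident of a fault, or that one agent comes to believe that another has noticed the fault. The natural semantics conditions on everything an agent has observed, and is known as *synchronous perfect recall*.

In the absence of probabilities, knowledge and time can be model checked under this semantics [MS99]. With probabilities, algorithms are available for temporal operators that look a bounded distance ahead [HLM11]. Van der Meyden and Patra [MP15] explained this limitation by showing that the formula $\mathsf{EF}(\Pr_i(p)>c)$ of their logic $\mathbf{CTL^*KP}$ already has an undecidable model checking problem.

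For a logic of time and probability without observations, Beauquier, Rabinovich and Slissenko [BRS06] obtained decidability by giving up a set of thresholds $c$ of arbitrarily small measure. Under perfect recall this concession is not enough, since the problem inherits the inapproximability of probabilistic automata.

The reduction from probabilistic automata has the agent read each input letter without error. In this paper we ask what happens when observations are *noisy*: every signal has positive probability, however small, in every state. We make no assumption on the dynamics, which may have transient states, several closed classes and periodic behaviour. Noise then does not erase the past, since evidence about the closed class or the phase of the system accumulates for ever.

Our first contribution is that, for all such systems, unbounded temporal operators and nested subjective probabilities can be model checked for almost all thresholds. This applies to state formulas in which runs are quantified only through probability, that is, without the path quantifier $\mathsf A$ and the knowledge operators. The reason is that, with probability close to one, a finite memory approximates an agent's belief *at all times of the run simultaneously*. This form of approximation survives both temporal operators and nesting.

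Our second contribution is to determine for which underlying chains $\mathsf A$ and knowledge can be added. Say that a chain *settles* if, from some time on, all its paths lie in the same cyclic class. Over a chain that settles, the whole logic is decidable for almost all thresholds, whatever the noisy observations. Over any other chain, suitable noisy observations for several agents make the problem as hard as the $\omega$-th hyperjump, and tolerance in the thresholds does not help. A matching upper bound determines the degree of the problem that [MP15] proved undecidable.

Section 2 gives the definitions, and Section 3 proves the approximation result. Section 4 contains the algorithms. Section 5 shows that their restrictions are needed and proves the dichotomy. Earlier work is discussed next to the results it bears on, and Section 6 lists some remaining questions.

## 2 Probabilistic Knowledge

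### 2.1 Partially Observed Markov Chains

We use the models of [MP15]. A *PO-DTMC* $M$ consists of a finite set $S$ of states, a rational initial distribution $PI$, a rational stochastic matrix $PT$, an observation function $O_i$ on $S$ for each agent $i$, and an interpretation of atomic propositions at states. We assume that all states are reachable.

A *run* is an infinite sequence of states all of whose prefixes have positive probability. We write $\mathbb P$ for the measure on runs and $X_n$ for the state at time $n$. When an agent $i$ is understood, $Y_n=O_i(X_n)$.

A state is *recurrent* if it lies in a closed communicating class. We write $\mathit{Tr}$ for the set of the remaining, *transient*, states. A closed class of period $p$ splits into $p$ *cyclic classes*, which are visited in rotation. We write $D^{+j}$ for the cyclic class reached from $D$ in $j$ steps, and $d$ for the least common multiple of all the periods.

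A chain **settles** if there are a time $n$ and a cyclic class $D$ such that $X_n\in D$ on every run. Every irreducible aperiodic chain settles. A chain holding a random bit that never changes does not.

### 2.2 Probabilistic Temporal Epistemic Logic

The formulas of $\mathbf{CTL^*KP}$ are given by

$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid \mathsf X\phi\mid\phi\,\mathsf U\,\phi\mid \mathsf A\phi\mid K_i\phi\mid f(P,\dots,P)\bowtie c,\qquad P::=\Pr\nolimits_i(\phi)\mid \mathrm{Prior}_i(\phi).$$

Here $f$ is a rational polynomial, $c$ is a rational *threshold*, and $\bowtie$ is one of $<,\le,=,\ge,>$. The operators $\mathsf E,\mathsf F,\mathsf G$ are the usual abbreviations.

Formulas are evaluated at points $(r,n)$, where $r$ is a run and $n$ a time. The linear-time operators have their standard meaning along $r$. The others are interpreted with perfect recall:

- $\mathsf A\phi$ holds if $\phi$ holds at $(r',n)$ for all runs $r'$ that agree with $r$ up to time $n$.
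- $K_i\phi$ holds if $\phi$ holds at $(r',n)$ for all runs $r'$ that give agent $i$ the same observations as $r$ up to time $n$.
- $\Pr_i(\phi)$ has the value $\mathbb P(\phi\text{ holds at time }n\mid Y_0,\dots,Y_n)$.
- $\mathrm{Prior}_i(\phi)$ has the value that $\Pr_i(\phi)$ has at $(r,0)$.

We write $M\models\phi$ if $\phi$ holds at $(r,0)$ for all runs $r$.

A *state formula* is a Boolean combination of propositions, comparisons, and formulas $\mathsf A\phi$ and $K_i\phi$. Its truth at $(r,n)$ depends only on the run up to time $n$. A state formula is **purely probabilistic** if neither $\mathsf A$ nor any $K_i$ occurs in it. Inside its probability terms, $\mathsf X$, $\mathsf U$ and further comparisons may be nested without restriction.

### 2.3 Thresholds

We put formulas into a normal form. Only the relations $>$ and $\ge$ are used, the others being expressed by Boolean combinations. Polynomials are written as sums of monomials with repeated factors written out, so that each occurrence of a term belongs to one monomial.

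Suppose that $\phi$ then has $k$ occurrences of comparisons, with thresholds $\mathbf c\in\mathbb Q^k$. As in [BRS06], each occurrence gets its own parameter: $\phi_{\mathbf x}$ is the result of replacing $\mathbf c$ by $\mathbf x\in\mathbb R^k$. In particular, an equality contributes two parameters. Define

$$\mathrm{True}(M,\phi)=\{\mathbf x\in\mathbb R^k \mid M\models\phi_{\mathbf x}\}.$$

Let $\sigma_j=1$ if the total number of negations and negative monomials enclosing the $j$-th comparison is even, and $\sigma_j=-1$ otherwise. Probabilities are non-negative and all other operators are monotone. Hence decreasing $\sigma_jx_j$ preserves the truth of $\phi_{\mathbf x}$.

We write $\phi^\delta$ for $\phi_{\mathbf c-\delta\sigma}$. For $\delta>0$, the formula $\phi^{-\delta}$ is a strengthening of $\phi$, and $\phi^\delta$ is a weakening.

### 2.4 Noisy Observations

Let $\mathcal N$ be a finite rational Markov chain with state set $V$ and transition matrix $P$. A **noisy system over $\mathcal N$** is specified by a finite set of signals for each agent and, for each $v\in V$, a rational distribution $R(v,\cdot)$ on tuples $\bar o$ of signals. We require that each signal of each agent has positive marginal probability under each $R(v,\cdot)$. The signals of different agents may be correlated.

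The associated PO-DTMC has as states the pairs $(v,\bar o)$ with $R(v,\bar o)>0$. It moves from $(v,\bar o)$ to $(v',\bar o')$ with probability $P(v,v')R(v',\bar o')$, the initial signals are drawn in the same way, and agent $i$ observes $o_i$. Propositions may refer to both components. The cyclic classes of this PO-DTMC are the preimages of those of $\mathcal N$, so it settles exactly when $\mathcal N$ does.

Our algorithms need only a combinatorial consequence of noise. For a fixed agent $i$ of an arbitrary PO-DTMC, put $T_y(s,t)=PT(s,t)$ if $O_i(t)=y$, and $T_y(s,t)=0$ otherwise. For a word $u=y_1\cdots y_m$, put $T_u=T_{y_1}\cdots T_{y_m}$.

Agent $i$ is **forgetful** if there is an $\ell\ge 1$ such that, for every cyclic class $D$ and every word $u$ of length $\ell$, the set

$$\{(s,t)\mid s\in D,\ T_u(s,t)>0\}$$

is a product $I\times I'$, possibly empty. Nothing is required of transient states, or of the relationship between different cyclic classes.

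The collection of zero patterns of the matrices $T_u$ with $|u|=\ell$ is an eventually periodic function of $\ell$, and the support of $X_n$ is an eventually periodic function of $n$. So forgetfulness and settling are both decidable, and witnesses can be computed.

**Proposition 1.** *Every agent of a noisy system is forgetful. In any PO-DTMC, so are the blind agent $\bot$, whose observation is constant, and the agent $\top$, who observes the state.*

**Proof:** Choose $\ell$ so large that, for each cyclic class $D$ of $\mathcal N$, every state of $D$ has a path of length $\ell$ to every state of $D^{+\ell}$. Any such path can produce any word $u$ of $\ell$ signals for agent $i$. So, for $v\in D$, we have $T_u((v,\bar o),(v',\bar o'))>0$ exactly when $v'\in D^{+\ell}$ and $o'_i$ is the last letter of $u$. This defines a product.

The same choice of $\ell$, made for $M$ itself, works for $\bot$. For $\top$, each $T_y$ has at most one non-zero column. $\square$

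### 2.5 Discussion

The agents $\bot$ and $\top$ supply the unconditional probability and the probability operator of $\mathbf{PCTL^*}$. The following formulas are purely probabilistic.

**Secrecy.** The formula $\Pr_\bot(\mathsf G\,(\Pr_1(p)<0.9))>0.99$ says that agent 1 is unlikely ever to become confident that $p$ currently holds.

**Diagnosis.** The formula $\Pr_\bot(\mathsf G(\mathit{fault}\Rightarrow \mathsf F\,(\Pr_1(\mathit{fault})>0.95)))>0.99$ says that, very probably, every fault is followed by an alarm.

**Mutual confidence.** The formula $\Pr_\bot(\mathsf{FG}\,(\Pr_1(\Pr_2(p)>0.9)>0.9))>0.5$ concerns whether agent 1 eventually remains confident of agent 2's confidence.

Each of these constrains beliefs at infinitely many times of one run. An approximation that is accurate with high probability at each separate time is insufficient for them, because it may fail somewhere on almost every run.

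## 3 Relating Beliefs to Finite Memory

Throughout this section we fix a forgetful agent. We write $|\mu|$ for the $\ell^1$ norm of a row vector, and $\mathbf 1_s$, $\mathbf 1_D$ for indicator vectors. If $X_0$ has distribution $\mu$, then $Y_1\cdots Y_{|u|}=u$ has probability $|\mu T_u|$. The symbols $C$ and $\lambda<1$ denote positive rationals computable from $M$, which may change from line to line.

The first lemma is a version of the classical contraction property of positive matrices [Bir57]. Matrices whose support is a product were used in filtering by Kaijser [Kai75]; see also [LM00].

**Lemma 2.** *There is a function $\theta(m)\le C\lambda^m$ with the following property. Let $\mu,\nu$ be non-negative vectors supported in the same cyclic class. Let $u$ have length $m\ge\ell$, and suppose that $\mu T_u$ and $\nu T_u$ are non-zero. Then, for some $\rho>0$,*

$$\rho\,\mu T_u\ \le\ \nu T_u\ \le\ (1+\theta(m))\,\rho\,\mu T_u .$$

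**Proof:** Choose $\kappa\in(0,\frac12]$ that is at most the ratio of any two positive entries of any $T_w$ with $|w|=\ell$. Cut $u$ into blocks of length $\ell$ and a remainder.

Let $I\times I'$ be the product associated with the first block. After this block both vectors have support $I'$, and their coordinatewise ratio $q$ satisfies $\max q\le\kappa^{-2}\min q$.

From then on the two vectors have equal supports. If the current image of $\mu$ is $\mu'$, multiplication by $T_w$ replaces $q$ by

$$q'(t)=\frac{\sum_s\mu'(s)T_w(s,t)\,q(s)}{\sum_s\mu'(s)T_w(s,t)}.$$

This is an average, so $\min q$ does not decrease and $\max q$ does not increase. If $w$ is a full block, with product $I\times I'$, then the weight of $s\in I$ is at least $\kappa\mu'(s)/\mu'(I)$. These lower bounds are independent of $t$ and sum to $\kappa$. Hence $\max q-\min q$ is multiplied by at most $1-\kappa$. We may therefore take $\theta(m)=\kappa^{-2}(1-\kappa)^{\lfloor m/\ell\rfloor-1}$. $\square$

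The inequalities are preserved by multiplication with non-negative matrices. So, under the same hypotheses, whenever $\mu T_{uv}\ne0$,

$$\frac{|\nu T_{uv}|}{|\mu T_{uv}|}\quad\text{is within a factor }1+\theta(m)\text{ of}\quad\frac{|\nu T_u|}{|\mu T_u|}.\tag{1}$$

Evidence that compares different cyclic classes is not forgotten, but the resulting posterior converges at a computable rate. The case distinction in the next proof follows work on the distance between hidden Markov chains and on distinguishing them [CK14, KS16].

**Lemma 3.** *Let $X_0$ have any distribution $\mu$, and let $Z_n$ be its conditional distribution given $Y_1,\dots,Y_n$. Then, for all $n\ge m$,*

$$\mathbb E|Z_n-Z_m|\le C\lambda^m+C\mu(\mathit{Tr}),$$

*where $C$ and $\lambda$ do not depend on $\mu$.*

**Proof:** Fix a recurrent state $s$, and write $\mathbb E_s$ for expectation when $X_0=s$. For any state $s'$, let

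$$L_n^{s'}=|\mathbf 1_{s'}T_{Y_1\cdots Y_n}|\,/\,|\mathbf 1_sT_{Y_1\cdots Y_n}|.$$

This is a non-negative supermartingale with $\mathbb E_sL^{s'}_n\le1$. We first show, dropping the superscript, that for recurrent $s'$,

$$\mathbb E_s\min(1,|L_n-L_m|)\le C\lambda^m.\tag{2}$$

We may assume that $m\ge\ell$.

Call distributions $\nu,\nu'$ *equivalent* if $|\nu T_u|=|\nu'T_u|$ for all words $u$. It suffices to test the words of length $|S|$. Indeed, the spans of the row-sum vectors of the $T_u$ with $|u|\le j$ stabilize by $j=|S|$, and the probabilities of shorter words are sums of those of longer ones.

Let $D,D'$ be the cyclic classes of $s,s'$. Let $\omega_D$ be the common limit of $\nu PT^{dj}$, as $j\to\infty$, for all distributions $\nu$ on $D$. It is rational, computable and positive on $D$. Define $\omega_{D'}$ likewise.

*Suppose that $\omega_D$ and $\omega_{D'}$ are equivalent.* With $v=Y_1\cdots Y_n$, we have

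$$L_n=\frac{|\mathbf 1_{s'}T_v|}{|\omega_{D'}T_v|}\cdot\frac{|\omega_DT_v|}{|\mathbf 1_sT_v|},$$

and both denominators are positive. If $L_m=0$ then $L_n=0$. Otherwise (1) applies to both factors. In either case $|L_n-L_m|\le((1+\theta(m))^2-1)L_m$, which gives (2).

*Suppose that they are not equivalent.* Equivalence is preserved by multiplication with $PT$ and by limits. So, for every $j$, no distribution on $D^{+j}$ is equivalent to one on $D'^{+j}$.

There are finitely many such pairs of classes. Linear programming therefore yields a rational $\eta>0$ such that any two such distributions induce laws $p,p'$ on words of length $|S|$ at total variation distance at least $\eta$. This implies $\sum_u\sqrt{p(u)p'(u)}\le\sqrt{1-\eta^2}$.

Apply this to the normalizations of $\mathbf 1_sT_{Y_1\cdots Y_j}$ and $\mathbf 1_{s'}T_{Y_1\cdots Y_j}$. It gives

$$\mathbb E_s\big[\sqrt{L_{j+|S|}}\ \big|\ Y_1,\dots,Y_j\big]\le\sqrt{1-\eta^2}\,\sqrt{L_j},$$

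which also holds trivially if $L_j=0$. Since $\sqrt{L_n}$ is a supermartingale, $\mathbb E_s\sqrt{L_n}\le C\lambda^n$. Now (2) follows from $\min(1,|L_n-L_m|)\le\sqrt{L_n}+\sqrt{L_m}$.

To finish, note that when $X_0=s$, the vector $Z_n$ is the normalization of $(\mu(s')L_n^{s'})_{s'}$, whose norm is at least $\mu(s)$. The normalizations of two vectors $a,b$ differ by at most $2|a-b|/|a|$. Hence

$$\mu(s)\,|Z_n-Z_m|\le2\sum_{s'}\min\big(1,\ \mu(s')\,|L_n^{s'}-L_m^{s'}|\big).$$

Take $\mathbb E_s$. Recurrent $s'$ are handled by (2), and each transient $s'$ contributes at most $4\mu(s')$. Sum over recurrent $s$, and add $2\mu(\mathit{Tr})$ for the transient initial states. $\square$

We now describe the finite memory. The **$N$-view** of a finite path $s_0\cdots s_n$ is the path itself if $n\le2N$. Otherwise it is the triple

$$(s_0\cdots s_N,\ \ n\bmod d,\ \ s_{n-N}\cdots s_n),$$

whose outer components we call the *prefix* and the *window*. Let $V^N_n$ be the $N$-view of $X_0\cdots X_n$.

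The process $V^N_n$ is a Markov chain with at most $(d+1)(2N+1)|S|^{2N+2}$ states. For $N'\ge N$, the $N'$-view determines the $N$-view. A *view predicate* is a set of $N$-views for some $N$. It holds at $(r,n)$ if it contains $V_n^N$.

**Proposition 4.** *Let $h$ map $N$-views to rationals in $[0,1]$, and let $\epsilon\in(0,1]$ be rational. One can compute $N'\le N+C\log(2/\epsilon)$ and a map $g$ from $N'$-views to rationals in $[0,1]$ such that, with probability at least $1-\epsilon$,*

$$\big|\,\mathbb E[h(V_n^N)\mid Y_0,\dots,Y_n]-g(V_n^{N'})\,\big|\le\epsilon\qquad\text{for all }n.$$

*If $M$ settles, this holds on every run.*

**Proof:** We may increase $N$. We put $N'=N+m$, with $m\ge\ell$ chosen below. For $n\le2N'$ the view is the whole path, and we let $g$ be the exact value.

Let $n>2N'$, and write

$$Z_n(s)=\mathbb P(X_N=s\mid Y_0,\dots,Y_n),\qquad G_n(s)=\mathbb E[h(V^N_n)\mid X_N=s,\,Y_0,\dots,Y_n].$$

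The quantity to be approximated is $\sum_sZ_n(s)G_n(s)$.

Let $s$ be recurrent, with $Z_n(s)>0$. Given $X_N=s$ and the observations, the prefix and the window are independent. The law of the prefix depends only on $s$ and $Y_0,\dots,Y_N$. The probability of a window $x_0\cdots x_N$ is proportional to

$$(\alpha T_u)(x_0)\prod_{j=1}^NT_{Y_{n-N+j}}(x_{j-1},x_j),$$

where $u=Y_{n-N'+1}\cdots Y_{n-N}$ and $\alpha=\mathbf 1_sT_{Y_{N+1}\cdots Y_{n-N'}}$.

The vector $\alpha$ is supported in a cyclic class $D$ determined by $s$ and $n\bmod d$. Define $\hat G_n(s)$ in the same way as $G_n(s)$, but with $\mathbf 1_D$ in place of $\alpha$. By Lemma 2, this changes the probability of each window by a factor of at most $1+\theta(m)$. So $|G_n(s)-\hat G_n(s)|\le\theta(m)$.

We use the same definition of $\hat G_n(s)$ for all recurrent $s$ for which it makes sense, and put $\hat G_n(s)=0$ for all other $s$. Let

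$$g=\sum_sZ_{N'}(s)\,\hat G_n(s).$$

This is a function of the $N'$-view, and its error is at most

$$\theta(m)+Z_n(\mathit{Tr})+|Z_n-Z_{N'}|.\tag{3}$$

The process $Z_n(\mathit{Tr})$ is a non-negative martingale with mean $\mathbb P(X_N\in\mathit{Tr})\le C\lambda^N$. For $n\ge N'$, the process $|Z_n-Z_{N'}|$ is a non-negative submartingale. Lemma 3, applied conditionally on $Y_0,\dots,Y_N$, bounds its mean by $C\lambda^m+C\lambda^N$.

By Doob's maximal inequality, the probability that either process ever exceeds $\epsilon/3$ is at most $C(\lambda^m+\lambda^N)/\epsilon$. It therefore suffices to make $N$ and $m$ at least a suitable multiple of $\log(2/\epsilon)$.

If $M$ settles, take $N$ so large that $X_N$ lies in one cyclic class on all runs. Then $Z_n(\mathit{Tr})=0$. Let $\mu$ be the distribution of $X_N$ given $Y_0,\dots,Y_N$, and let $v=Y_{N+1}\cdots Y_n$. We have $Z_n(s)=\mu(s)|\mathbf 1_sT_v|/|\mu T_v|$. If $Z_{N'}(s)=0$ then $Z_n(s)=0$, and otherwise (1) applies. Hence $|Z_n-Z_{N'}|\le\theta(m)$, and (3) is at most $2\theta(m)$ on every run. $\square$

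In a chain that settles, knowledge can be computed from views without error.

**Lemma 5.** *If $M$ settles, agent $i$ is forgetful and $\psi$ is a view predicate, then $K_i\psi$ is equivalent to a computable view predicate.*

**Proof:** Let $\psi$ be a set of $N$-views, with $N$ so large that $X_N$ always lies in one cyclic class $D$. We show that the $(N+\ell)$-view determines which $N$-views the agent considers possible. This is clear for $n\le2(N+\ell)$.

For larger $n$, let $v=Y_{N+1}\cdots Y_{n-N}$. Let $I_1\times I_1'$ be the product associated with $D$ and the first $\ell$ letters of $v$. Let $I_2\times I_2'$ be the product associated with the last $\ell$ letters and the cyclic class occupied at time $n-N-\ell$.

The actual run shows that the middle part of $v$ leads from some state of $I_1'$ to some state of $I_2$. So, for $s\in D$, we have $T_v(s,t)>0$ exactly when $s\in I_1$ and $t\in I_2'$.

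The possible views therefore consist of any prefix ending in $I_1$ and any window starting in $I_2'$, each consistent with the observations made during it. All of this is determined by the $(N+\ell)$-view. $\square$

## 4 Decidability Results

### 4.1 Background

We use two standard algorithms. Given a finite rational Markov chain, a state and an LTL formula, one can decide whether all paths from the state satisfy the formula. One can also compute the rational probability that it holds [CY95]. For a fixed formula, both take time polynomial in the size of the chain.

Theorem 7 below is modelled on the theorem of [BRS06], whose logic has no conditioning on observations. Approximate LTL verification of the sequence of distributions of a chain, which is the belief of a blind agent, was studied in [AAGT15]. Our formulation with weakened and strengthened formulas follows the $\delta$-decidability of [GAC12]. The idea that noise can remove undecidability appears in work on hybrid systems [Frä99, AB01], and goes back to Rabin's stability theorem for positive probabilistic automata [Rab63].

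For partially observed systems, approximation results are known for discounted rewards under filter stability [KY22], for long-run averages under a Doeblin condition [CLSZ26], and for reachability in posterior-deterministic models [FGKPV26]. These concern objectives on the underlying states, whereas our formulas impose temporal conditions on the beliefs themselves. On the negative side, monitoring of beliefs can fail in general partially observed chains [Mon26], and a related temporal logic of conditional probability is undecidable [CF26]. We know of no earlier algorithm for inequalities between nested perfect recall probabilities under unbounded temporal operators.

### 4.2 Model Checking with Tolerance

Call a pair $(M,\phi)$ **admissible** if all agents mentioned in $\phi$ are forgetful in $M$, and at least one of the following holds:

(a) $\phi$ is purely probabilistic;

(b) $M$ settles.

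By Proposition 1, the condition on the agents holds in all noisy systems, and remains true if $\bot$ and $\top$ are added.

**Theorem 6.** *There is an algorithm that, given an admissible pair $(M,\phi)$ and a rational $\delta>0$, outputs one of the statements "$M\models\phi^\delta$" and "$M\not\models\phi^{-\delta}$", and whose output is always true. For fixed $M$ and $\phi$, and $\delta=1/n$, it runs in time polynomial in $n$.*

**Proof:** Call an LTL formula whose atoms are view predicates *local*. We prove the following claim for all subformulas $\chi$ of $\phi$, by induction.

> For every rational $\epsilon\in(0,1]$, one can compute a local formula $\psi$ for which there is an event $\Omega$ of probability at least $1-\epsilon$ such that
> $$\chi^{-\delta}\Rightarrow\psi\quad\text{and}\quad\psi\Rightarrow\chi^{\delta}$$
> hold at $(r,n)$ for all $r\in\Omega$ and all $n$. If $\chi$ is a state formula, then $\psi$ is a view predicate. In case (b), $\Omega$ contains every run.

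*Propositional and linear-time operators.* A proposition is a view predicate. For a negation we negate $\psi$, since $(\neg\chi)^{\delta}=\neg(\chi^{-\delta})$. The operators $\wedge$, $\mathsf X$ and $\mathsf U$ are monotone and consult only points of the same run. So we apply the operator to the local formulas obtained with error $\epsilon/2$, and intersect the events.

*The operators $\mathsf A$ and $K_i$.* These occur only in case (b), where the implications hold on all runs and are therefore preserved by both operators. For local $\psi$, the formula $\mathsf A\psi$ is equivalent to a view predicate, which is found by LTL model checking in the chain of views. The formula $K_i\psi$ is equivalent to $K_i\mathsf A\psi$, and Lemma 5 applies.

*Comparisons.* Let $\chi$ be $f(P_1,\dots,P_j)\succ c$, where $\succ$ is $>$ or $\ge$. Write $f=f^+-f^-$, where $f^+$ and $f^-$ have non-negative coefficients. Let $\Gamma\ge1$ be a rational Lipschitz constant for both on the unit cube, in the supremum norm, and put $\eta=\min(1,\delta/(2\Gamma))$.

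For a term $P$ with argument $\chi'$, write $P^{\pm\delta}$ for the same term with argument $\chi'^{\pm\delta}$. We construct a function $g$ of views, with values in $[0,1]$, such that

$$P^{-\delta}-\eta\ \le\ g\ \le\ P^{\delta}+\eta\tag{4}$$

at all times, on all runs outside an event of probability at most $\epsilon/j$.

Let $P=\Pr_i(\chi')$. Apply the induction hypothesis to $\chi'$ with error $\epsilon\eta/(4j)$, obtaining $\psi'$ and $\Omega'$. For each view, compute the probability $h$ that the chain of views started there satisfies $\psi'$. By the Markov property, the value of $\Pr_i(\psi')$ at time $n$ is $\mathbb E[h(V_n^N)\mid Y_0,\dots,Y_n]$. Moreover,

$$P^{-\delta}-b_n\le\Pr\nolimits_i(\psi')\le P^\delta+b_n,\qquad\text{where } b_n=\mathbb P(\text{not }\Omega'\mid Y_0,\dots,Y_n).$$

The process $b_n$ is a non-negative martingale. By Doob's inequality, it stays at most $\eta/2$ for all $n$, except with probability $\epsilon/(2j)$. Proposition 4, with accuracy $\min(\eta/2,\epsilon/(2j))$, now supplies $g$. In case (b) both exceptional events are empty.

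For $P=\mathrm{Prior}_i(\chi')$ we use the value of this function at time $0$. That value is determined by the initial state, and hence by every later view.

Let $\psi$ be the view predicate $f(g_1,\dots,g_j)\succ c$. The formula $\chi^{-\delta}$ states that

$$f^+(\bar P^{-\delta})-f^-(\bar P^{\delta})\succ c+\delta.$$

By (4) and monotonicity, $f(g_1,\dots,g_j)$ is at least the left side minus $2\Gamma\eta$, and $2\Gamma\eta\le\delta$. So $\chi^{-\delta}$ implies $\psi$. The implication from $\psi$ to $\chi^\delta$ is symmetric. This proves the claim.

Now apply the claim to $\phi$, with $\epsilon$ smaller than every positive value of $PI$. In case (b), the two implications hold on all runs. In case (a), the truth of each of the three formulas at time $0$ depends only on the initial state, and every initial state begins some run in $\Omega$. So again the implications hold at $(r,0)$ for all $r$.

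We decide whether $M\models\psi$ in the chain of views. If so, then $M\models\phi^\delta$. If not, then $M\not\models\phi^{-\delta}$.

For fixed $M$ and $\phi$, every accuracy used is at least a constant times a fixed power of $\delta$. All views thus have length $O(\log n)$, and there are polynomially many of them. Counting view predicates as atoms, the local formulas are no larger than $\phi$. Each table is therefore computed in polynomial time. $\square$

The degree of the polynomial depends on $M$ and $\phi$, and our bound on it grows as the noise decreases.

### 4.3 Almost All Thresholds

**Theorem 7.** *Let $(M,\phi)$ be admissible. The boundary of $\mathrm{True}(M,\phi)$ has Lebesgue measure zero, and there are algorithms, uniform in $M$ and $\phi$, for the following tasks.*

1. *Decide whether $M\models\phi_{\mathbf x}$, for any rational $\mathbf x$ that is not on this boundary.*
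2. *Given a rational cube and a rational $\epsilon>0$, list finitely many rational boxes that cover the cube except for measure at most $\epsilon$, such that the truth of $M\models\phi_{\mathbf x}$ is constant on each box, together with these truth values.*

**Proof:** Reflect coordinates so that $T=\mathrm{True}(M,\phi)$ is upward closed, and let $\boldsymbol\delta=(\delta,\dots,\delta)$. For rational $\mathbf z$, Theorem 6 gives a test that either answers *yes*, certifying $\mathbf z+\boldsymbol\delta\in T$, or answers *no*, certifying $\mathbf z-\boldsymbol\delta\notin T$.

For the first task, run the test at $\mathbf x-\boldsymbol\delta$ and at $\mathbf x+\boldsymbol\delta$, for $\delta=\frac12,\frac14,\dots$. A *yes* at the former point proves $\mathbf x\in T$, and a *no* at the latter proves $\mathbf x\notin T$. If $\mathbf x$ is not on the boundary, then for small $\delta$ the points $\mathbf x\pm2\boldsymbol\delta$ are both in $T$ or both outside it. One of these answers is then forced.

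For the second task, cut a cube of side $b$ into $n^k$ cells of side $\delta=b/n$. Consider the cell $[\mathbf z,\mathbf z+\boldsymbol\delta]$. A *yes* at $\mathbf z-\boldsymbol\delta$ shows that it lies in $T$. A *no* at $\mathbf z+2\boldsymbol\delta$ shows that it is disjoint from $T$.

If neither answer is given, then $\mathbf z-2\boldsymbol\delta\notin T$ and $\mathbf z+3\boldsymbol\delta\in T$. Since $T$ is upward closed, this happens for at most five cells along each line of cells in direction $\boldsymbol\delta$. There are at most $kn^{k-1}$ such lines. The unlabelled cells therefore have total volume at most $5kb^k/n$, which is below $\epsilon$ for large $n$.

The boundary of $T$ misses the interiors of the labelled cells, so it has measure zero. $\square$

## 5 Undecidability Results

### 5.1 Observations and Exceptional Thresholds

A probabilistic automaton has a finite state set $Q$, an alphabet $\Sigma$, a rational initial distribution $\mathbf v$, rational stochastic matrices $A_a$ for $a\in\Sigma$, and a set $F$ of final states. For $w=a_1\cdots a_n$, let $\mathrm{val}(w)$ be the mass that $\mathbf vA_{a_1}\cdots A_{a_n}$ gives to $F$.

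Given an automaton and a rational $c\in(0,1)$, it is undecidable whether $\mathrm{val}(w)>c$ for some $w$ [Paz71]. Moreover, no algorithm separates the automata that have a word of value above $4/5$ from those whose words all have value at most $1/5$ [CL89, MHC03].

The next result adapts the reduction of [MP15]. It shows that neither the hypothesis on the agents nor the exceptional thresholds can be removed, even for chains that settle. The second part is close to the known undecidability for automata with positive matrices; see [Rot24].

**Theorem 8.**

1. *For the formula $\phi=(\Pr_i(\mathsf F(\Pr_i(p)>\frac12))>\frac12)$ and $\delta=\frac14$, no algorithm performs the task of Theorem 6 on all irreducible aperiodic PO-DTMCs.*
2. *Given a noisy system $M$ over a chain whose transition probabilities are all positive, it is undecidable whether $M\models\Pr_i(\mathsf F(\Pr_i(p)>\frac12))>0$.*

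**Proof:** (1) Add a letter $\#$ whose matrix has all rows equal to $\mathbf v$. The chain has states $(q,a)$, and starts at $(q,\#)$ with $q$ drawn from $\mathbf v$. At each step it draws a letter $a$ uniformly and updates $q$ by $A_a$. The agent observes the letter, and $p$ holds when $q\in F$. On its reachable states this chain is irreducible and aperiodic.

The agent's probability of $p$ is $\mathrm{val}(w)$, where $w$ is the word read since the last $\#$. Almost surely, every word occurs after some $\#$. So $\phi^{-1/4}$ holds if some word has value above $4/5$, and $\phi^{1/4}$ fails if all words have value at most $1/5$.

(2) Let $\bar A$ be the average of the matrices $A_a$. Put $\eta=1/(4|Q|)$ and $B_a=\eta(2A_a-\bar A)$. The underlying chain has states $(q,\varsigma,a,b)$, with $\varsigma=\pm1$ and $b\in\{0,1\}$. A step from such a state proceeds as follows:

- draw $a'$ uniformly;
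- draw $(q',\varsigma')$ with probability $\frac1{2|Q|}+\frac12\varsigma\varsigma'B_{a'}(q,q')$;
- set $b'=1$ with probability $\frac12+\frac14\varsigma'(\mathbf 1_F(q')-c)$.

All transition probabilities are positive. Initially $q$ is drawn from $\mathbf v$, $\varsigma=1$, and $a,b$ are drawn as above. The proposition $p$ says that $b=1$. The agent's signal is the current letter with probability $\frac12$, and a uniformly random letter otherwise.

Given the signals, the letters are independent, and the conditional mean of $B_{a'}$ given signal $y$ is $\eta A_y$. Consider the vector whose $q$-th entry is the agent's probability of $(q,+1)$ minus its probability of $(q,-1)$. It equals $\mathbf v$ at time $0$, and is multiplied by $\eta A_y$ on signal $y$. After signals $w$ at times $1,\dots,n$, we therefore have

$$\Pr\nolimits_i(p)=\tfrac12+\tfrac14\eta^n(\mathrm{val}(w)-c).$$

Every word $w$ has positive probability, whatever the signal at time $0$. So the formula holds exactly when $\mathrm{val}(w)>c$ for some $w$. $\square$

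### 5.2 Chains That Do Not Settle

It remains to see why $\mathsf A$ was admitted only in chains that settle. We first recall the relevant degree; see [Rog67, Ch. 16].

For $B\subseteq\mathbb N$, let $J(B)$ be the standard complete $\Sigma^1_1(B)$ set, which is the complement of the hyperjump of $B$ up to many-one equivalence. It has the form

$$J(B)=\{b\mid\exists\xi\in\mathbb N^{\mathbb N}\ \forall m\ \ \Theta^B(b,\xi(0)\cdots\xi(m-1))\},$$

where $\Theta^B$ is decided by one oracle algorithm that halts for all $B$. Every $\Sigma^1_1(B)$ set many-one reduces to $J(B)$, uniformly in its definition. Put $H_0=\emptyset$ and $H_{n+1}=J(H_n)$. We call $H_\omega=\{(n,b)\mid b\in H_n\}$ the *$\omega$-th hyperjump*.

**Proposition 9.** *Model checking $\mathbf{CTL^*KP}$ with perfect recall, over all PO-DTMCs, many-one reduces to $H_\omega$.*

**Proof:** A state formula defines a set of finite paths. We show by induction that this set is computable from some $H_m$, where $m$ and the oracle algorithm are computable from $M$ and the formula. Since $H_m$ is uniformly computable from $H_{m+1}$, one value of $m$ serves for any finite number of subformulas.

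A formula built from these subformulas by Boolean and linear-time operators defines a set of points that is arithmetical in $H_m$. Applying $\mathsf A$ or $K_i$ gives a $\Pi^1_1(H_m)$ set of finite paths.

For a probability term, put the arithmetical definition in prenex form and bound its quantifiers. This expresses the value of the term as an iterated limit of rationals computable from $H_m$. So comparisons are arithmetical in $H_m$.

In all cases the new set is computable from $H_{m+1}$. Finally, $M\models\phi$ is determined by the truth of $\mathsf A\phi$ at the finitely many initial states. It is thus decided by a known algorithm with some oracle $H_m$, and so is equivalent to a computable instance of membership in $H_{m+1}$. $\square$

**Theorem 10.** *Let $\mathcal N$ be a finite rational Markov chain that does not settle. There are a noisy system $M$ over $\mathcal N$, a rational $\delta_0>0$ and a computable family of formulas $\phi_{n,b}$ such that, for all $|\delta|\le\delta_0$,*

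$$M\models\phi_{n,b}^{\delta}\quad\text{iff}\quad b\in H_n.$$

*The number of agents is independent of $\mathcal N$.*

**Proof:** By reduction from recurrence for counter machines with an oracle. The connection between recurrence and $\Sigma^1_1$ is due to Harel [Har86]. Intuitively, each agent stores one number as the logarithm of its odds on a hypothesis that the dynamics never resolves. Transient states may leak probability into this hypothesis. We make the leak harmless by letting all stored numbers grow with time, and by representing counters as differences between them.

*The machine.* Fix a nondeterministic machine with counters $c_1,\dots,c_k$ and an oracle $B$. An instruction $\iota$ has a source state, a target state, an update $\Delta_\iota\in\{-1,0,1\}^k$ and a guard. The guard is a Boolean combination of the tests $c_j=0$ and $c_1\in B$, and it prevents counters from becoming negative.

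Started in state $q_0$ with $c_1=b$, the machine clears its other counters and guesses $\xi(0),\xi(1),\dots$ in turn. It checks $\Theta^B$ on each prefix, visiting a state $q_f$ after each success and blocking on a failure. So it has a computation that visits $q_f$ infinitely often exactly when $b\in J(B)$.

*The hypothesis.* Consider the graph on $V\times\mathbb Z_d$ with an edge from $(v,a)$ to $(v',a+1)$ whenever $P(v,v')>0$. We call $a$ the *phase*. Choose a recurrent state $v_0$ that is possible at some time $t_0$, and let $W^0$ be the set of pairs reachable from $(v_0,t_0\bmod d)$. The states that occur in $W^0$ with a given phase lie in one cyclic class.

Let $\overline W$ be the set of pairs from which some infinite path avoids $W^0$, and let $W$ be its complement. Then $W$ contains $W^0$ and is closed under edges. Every pair in $\overline W$ has a successor in $\overline W$. So, for $(v,a)\in\overline W$,

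$$h(v,a)=\sum_{(v',a+1)\in\overline W}P(v,v')>0.$$

Let $\beta$ be the maximum of $1/h$.

Some initial state $v$ has $(v,0)\in\overline W$. Otherwise, by König's lemma, all runs would enter $W^0$ within a bounded time and stay there, and $\mathcal N$ would settle.

*The signals.* Let $\Lambda\ge2$ be a rational, to be chosen below. Each of the agents $0,\dots,k$ has a signal $(a,e)$ for every phase $a$ and every *exponent* $e\in\{-1,0,1,2,3\}$, and one further signal $*$. In state $v$, the signal $(a,e)$ has probability

$$\gamma\,\Lambda^e\quad\text{if }(v,a)\in W,\qquad\qquad\gamma/h(v,a)\quad\text{if }(v,a)\in\overline W.$$

The rational $\gamma>0$ is small enough to leave positive probability for $*$. One further agent receives a uniformly random instruction of the machine. All signals are independent given the state, and there are propositions naming the signals and the states of $\mathcal N$. This is a noisy system.

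Suppose that an agent has received, at each time $t$ so far, a signal of phase $t\bmod d$. Its *level* $y_t$ is the sum of the exponents received up to time $t$. Let $\alpha_t$ be its unnormalized belief on $V$, omitting the factors $\gamma$. Let $w_t$ and $u_t$ be the masses that $\alpha_t$ gives to $W$ and $\overline W$ at the current phase.

No mass passes from $W$ to $\overline W$, and the signals divide the mass at each pair of $\overline W$ by $h$. It follows that

$$\hat u=\sum_{(v,t\bmod d)\in\overline W}\alpha_t(v)\,h(v,t\bmod d)$$

is independent of $t$. It is positive, and $\hat u\le u_t\le\beta\hat u$. If the next exponent is $e$, then $w_{t+1}=\Lambda^e(w_t+u_t-\hat u)$. Hence

$$0\le w_{t+1}\Lambda^{-y_{t+1}}-w_t\Lambda^{-y_t}\le\beta\hat u\,\Lambda^{-y_t}.\tag{5}$$

*Reading the levels.* From now on we write $y^j$ for the current level of agent $j$. Call a point at a time $t\ge t_0$ *good* if:

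- agents $0,\dots,k$ have always received signals of the correct phase;
- all their exponents up to time $t_0$ were $0$;
- the later exponents were $2$ for agent $0$, and in $\{1,2,3\}$ for the others;
- $c_j:=y^j-y^0$ is non-negative for $j=1,\dots,k$.

We call $(c_1,\dots,c_k)$ the *contents* of the point. A *descent* is a step at which all these agents receive the correct phase and the exponent $-1$.

Consider a point reached from a good point by at most $y^0$ descents, where $y^0$ is the level at the good point. Since time $t_0$, each agent's level has first increased strictly from $0$, and then decreased strictly while remaining non-negative. The terms $\Lambda^{-y_t}$ along the way therefore sum to at most $4$. By (5),

$$w_{t_0}\le w_t\Lambda^{-y_t}\le w_{t_0}+4\beta\hat u.$$

Here $w_{t_0}$ and $\hat u$ are positive and do not depend on $\Lambda$. So there is a rational $C\ge1$, independent of $\Lambda$, with

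$$\Lambda^{y_t}/C\le w_t/u_t\le C\Lambda^{y_t}.$$

Choose $\Lambda=4C^2$. The agent's probability of $W$ is then at most $C/(1+C)$ at level $0$, and at least $4C/(1+4C)$ at every positive level. Let $c^*$ be the midpoint of these two numbers, and let $\delta_0$ be a quarter of their difference.

Let $\mathit{ph}_a$ say that agent $0$'s current signal has phase $a$, and let $W_a$ say that the current state $v$ has $(v,a)\in W$. Define

$$\mathit{high}_j=\bigvee_a\big(\mathit{ph}_a\wedge\Pr\nolimits_j(W_a)>c^*\big).$$

At all the points just considered, $\mathit{high}_j$ holds exactly when agent $j$'s level is positive. This remains true if the thresholds move by at most $\delta_0$. These are the only comparisons that we use, so the rest of the argument is unaffected by such changes.

*The formulas.* For a vector $\bar e$ of exponents, let

$$\mathit{step}(\bar e)=\bigvee_a\Big(\mathit{ph}_a\wedge\mathsf X\bigwedge_{j=0}^k(\text{agent }j\text{ receives }(a+1,e_j))\Big),$$

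and define

$$\mathit{zero}_j=\mathsf E\big((\mathit{high}_0\wedge\mathit{step}(-1,\dots,-1))\ \mathsf U\ (\neg\mathit{high}_0\wedge\neg\mathit{high}_j)\big).$$

At a good point, any witness for this until formula consists of exactly $y^0$ descents, after which agent $j$ has level $c_j$. Such descents are always possible. So $\mathit{zero}_j$ holds exactly when $c_j=0$.

Let $\mathit{from}(q)$ say that the current instruction signal has source $q$. Put $\chi_0=\mathit{false}$, and

$$\chi_{n+1}=\mathsf E\Big(\mathsf X\,\mathit{from}(q_0)\ \wedge\ \mathsf{GF}\,\mathit{from}(q_f)\ \wedge\ \mathsf G\bigvee_\iota\big(\mathsf X\iota\wedge\mathit{guard}^n_\iota\wedge\mathit{step}(\bar e_\iota)\wedge\mathsf{XX}\,\mathit{from}(\mathrm{target}(\iota))\big)\Big).$$

Here $\bar e_\iota$ gives exponent $2$ to agent $0$, and exponent $2+\Delta_\iota(j)$ to agent $j\ge1$. The formula $\mathit{guard}^n_\iota$ is the guard of $\iota$, with $\mathit{zero}_j$ in place of $c_j=0$ and $\chi_n$ in place of $c_1\in B$.

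We claim that $\chi_n$ holds at a good point exactly when $c_1\in H_n$. This is clear for $n=0$. Assume it for $n$, and consider a run witnessing $\chi_{n+1}$ from a good point.

By induction on time, every later point of the run is good, the guards have their intended meanings with $B=H_n$, and the contents change according to the instruction received. So the run describes a computation from $q_0$ that visits $q_f$ infinitely often. Conversely, every such computation is described by some run, because every combination of signals is possible in every state. Thus $\chi_{n+1}$ holds exactly when $c_1\in J(H_n)=H_{n+1}$.

Finally, let $\mathit{load}_b$ prescribe signals at times $0,\dots,t_0+b$ that lead to a good point with contents $(b,0,\dots,0)$. Some run satisfies it. The formula

$$\phi_{n,b}=(\mathit{load}_b\Rightarrow\mathsf X^{t_0+b}\chi_n)$$

therefore has the required property. $\square$

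Combining Proposition 1, Theorem 7, Proposition 9 and Theorem 10 gives the classification.

**Corollary 11.** *Let $\mathcal N$ be a finite rational Markov chain. In every noisy system over $\mathcal N$, model checking purely probabilistic formulas is decidable for almost all thresholds, in the sense of Theorem 7. For the full logic $\mathbf{CTL^*KP}$, there are two cases.*

1. *If $\mathcal N$ settles, model checking is decidable for almost all thresholds in every noisy system over $\mathcal N$.*
2. *If $\mathcal N$ does not settle, then in some noisy system over $\mathcal N$, model checking is many-one equivalent to $H_\omega$. The lower bound holds for formulas whose truth is unchanged by all perturbations of the thresholds up to a fixed size.*

*In particular, the unrestricted model checking problem for $\mathbf{CTL^*KP}$ with perfect recall is many-one equivalent to $H_\omega$.*

Which case applies depends only on which initial and transition probabilities of $\mathcal N$ are positive.

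## 6 Conclusion

With noisy observations, perfect recall is compatible with model checking unbounded temporal properties of nested beliefs, for almost all thresholds, provided that runs are quantified through probability. Quantification over all runs can be added for all noisy observations exactly when the underlying chain settles.

Several questions remain. Theorem 10 uses several agents, and we have not classified the chains for which the full logic is decidable with a single one. Forgetfulness is a sufficient condition, and we do not claim that it is necessary for an individual system. Our proofs also use the fact that the temporal operators look forward, so they do not cover past-time operators or the monadic logic of [MP15]. Finally, the complexity of the task in Theorem 6 is open when the chain and the formula are part of the input.
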